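# Well-Conditioned Discretization for Causal Discovery with Proxy Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proxy-based tests for a causal edge can handle continuous variables by binning them, and completeness guarantees bins whose probability table has full rank. However, a table of full rank may be nearly singular. We ask how well conditioned the best table is. Let $\rho$ be the $(l-1)$-th canonical correlation of two continuous variables. For every joint law and every $m\ge 2l$, we construct an $m\times m$ table that retains a fraction of $\rho$ of order at least
$$\min\Big\{1,\ \frac1l\log\Big(1+\frac{m}{\log(2/\rho)}\Big)\Big\}.$$
This is optimal up to an absolute constant, jointly in $l$, $m$ and $\rho\le 1/(2l)$. It extends the classical comparison between maximal correlation and the correlation of two events to all canonical correlations. When the density ratio is bounded, we also construct a table of the minimal size $l\times l$ that retains a fraction $1/l$, up to logarithmic factors.

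## 1 Introduction

Whether a treatment $X$ affects an outcome $Y$ is hard to decide when a confounder or mediator $U$ is unobserved. A proxy $W$ of $U$ can help. For categorical variables, Miao et al. (2018) test the absence of an edge by regressing $P(y|X)$ on the matrix $P(W|X)$. Liu et al. (2024) carry this test to continuous variables by cutting $W$ into $l$ bins and $X$ into $l+r$ bins. Their Prop. 4.4 shows that, under completeness, the bins can be chosen so that the matrix has full row rank.

However, full rank does not make the regression stable. Errors are amplified by the reciprocal of the smallest singular value of the normalized table. Part of this amplification belongs to the continuous problem, and the rest is caused by binning. *How large must the second part be?*

For $2\times2$ tables, the answer follows from classical work on mixing coefficients. That work finds one pair of correlated events. A larger table must preserve many directions at once, and the bins that serve different directions compete for the same probability mass.

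In this paper, we determine the worst-case loss for all $l$. Our construction removes bins one at a time from the unused mass. It tracks two matrices, one for the information collected and one for the mass spent. Our contributions are:

1. We bound the loss for every joint law and every number of bins $m\ge l$, with no condition on smoothness, tails or dimension (Thm. 4.1).
2. We show that, for bounded density ratios, exactly $l$ bins achieve the optimal power of $l$ (Thm. 4.4).
3. We prove that the first bound is optimal up to an absolute constant when $m\ge2l$ and $\rho\le1/(2l)$ (Thm. 4.5).

## 2 Related works

**Discretization with latent variables.** Allman et al. (2009) and Liu et al. (2024) choose cut points that preserve linear independence, without bounding singular values. Wu et al. (2025) point out that binning may use samples inefficiently and develop a kernel test instead. In instrumental regression, the reciprocal of the singular value studied here is the sieve measure of ill-posedness of Blundell et al. (2007), specialized to step functions. **In this paper**, we optimize it over the bins.

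**Dependence retained by quantization.** Bulinskii (1984) and Bradley and Bryc (1985) showed that maximal correlation $\rho$ forces two events to have correlation at least $c\rho/\log(2/\rho)$. Peyre (2013) found the sharp form, and Bilu and Linial (2006) proved a graph analogue. This is the case $l=m=2$ of our problem. For binary inputs, Bhatt et al. (2021) and Pensia et al. (2024) found the corresponding dependence on $m$ for mutual information and Hellinger distance. Bhatt et al. also give bounds for larger alphabets. Barnes et al. (2020) bound the trace of quantized Fisher information from above. Higher-order Cheeger inequalities (Lee et al., 2014) treat many eigenvalues, but are informative when those are close to one. **By comparison**, we preserve $l-1$ singular values simultaneously, however small they are.

**Matrix sparsification.** We use the barrier method of Batson et al. (2012), in the higher-rank form of de Carli Silva et al. (2016), and the maximal-volume principle (see Goreinov et al., 1997). Those methods select from a fixed list. **In our problem**, each chosen bin changes which bins remain available.

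## 3 Preliminary

**Problem setup.** Let $X,W$ take values in standard Borel spaces. A variable is *continuous* if its law has no atoms. As in Liu et al. (2024), a discretization $\tilde X$ is given by a measurable partition. We say it has $m$ bins if the partition has at most $m$ sets. All results apply equally to the pair $(U,W)$.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ or operator norm, and $s_k$ for the $k$-th singular value. The letters $c,C$ denote positive absolute constants. Let $\mathcal Tg=\mathbb E[g(W)|X]$ act on mean-zero $g\in L^2$. The canonical correlations are
$$\rho_k(X;W)=s_k(\mathcal T)=\sup_{\dim G=k}\ \min_{g\in G,\ \|g\|=1}\|\mathcal Tg\|.$$
They are symmetric in $X$ and $W$, and discretization cannot increase them.

**The table used by Liu et al. (2024).** Their test is based on the equation $P(\tilde y|\tilde X)^\top=P(\tilde W|\tilde X)^\top h$. If $\tilde W$ has $l$ levels, then
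$$\min_{h\ne0}\frac{\|\mathbb E[h(\tilde W)|\tilde X]\|}{\|h(\tilde W)\|}=\rho_{l-1}(\tilde X;\tilde W).$$
Thus full row rank means $\rho_{l-1}(\tilde X;\tilde W)>0$. The reciprocal of this number is the worst-case amplification from errors in the equation to errors in $h$.

Throughout, $l\ge2$ and $\rho=\rho_{l-1}(X;W)>0$. For $m\ge l$, put
$$\psi_m=\min\Big\{1,\frac1l\log\Big(1+\frac m{\log(2/\rho)}\Big)\Big\},\qquad \kappa_m=\Big(\frac{m-l+1}m\Big)^2 .$$
Note that $\kappa_m\ge1/4$ when $m\ge2l$.

## 4 Methodology

We first treat arbitrary laws, then tables of minimal size. We then show optimality and return to the causal test. Proofs are in the appendix.

### 4.1 Discretization for arbitrary laws

**Theorem 4.1.** *Let $m,m'\ge l$.*

*(i) If $X$ is continuous, there is a discretization $\tilde X$ with $m$ bins such that*
$$\rho_k(\tilde X;W)\ge c\sqrt{\kappa_m\psi_m}\ \rho_k(X;W)\quad\text{for all }k<l.$$

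*(ii) If $W$ is also continuous, there are $\tilde X,\tilde W$ with $m,m'$ bins such that*
$$\rho_k(\tilde X;\tilde W)\ge c\sqrt{\kappa_m\psi_m\,\kappa_{m'}\psi_{m'}}\ \rho_k(X;W)\quad\text{for all }k<l.$$

In part (i), $W$ may already be discretized. This is the setting of Prop. 4.4 of Liu et al. (2024).

**Example 4.2 (Gaussian model).** For a normal pair with correlation $a\in(0,1)$, we have $\rho_k=a^k$. Thm. 4.1 gives an $l\times l$ table with $\rho_{l-1}\ge c_a\,a^{l-1}/l^3$, where $c_a>0$ depends only on $a$. Binning therefore need not change the exponential rate of ill-posedness.

**Remark 4.3 (Intervals do not suffice).** Let $X$ be uniform on $[0,1]$. Write $X=NX'\bmod1$, with $X'$ uniform and independent of $W$ given $X$. The pair $(X',W)$ has the same canonical correlations as $(X,W)$. Each $h=\mathbb E[g(W)|X']$ with $\mathbb Eg=0$ has period $1/N$ and mean zero, so $(\int_Ih)^2\le|I|\,\|h\|^2/N$ for every interval $I$. Hence any $m$ intervals give $\rho_1^2\le m/N$, which is arbitrarily small.

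### 4.2 Discretization with exactly $l$ bins

At $m=l$, the factor $\kappa_m$ equals $l^{-2}$. A second construction replaces this loss by logarithms.

**Theorem 4.4.** *Suppose the law of $(X,W)$ has density at most $\Lambda$ with respect to the product of its marginals. Then both parts of Thm. 4.1 hold for $m=m'=l$, with $\kappa_l\psi_l$ replaced by*
$$\frac1{l\,\log^3(2\Lambda/\rho)}.$$

If $W$ has been cut into $l$ equally likely bins, the hypothesis holds automatically with $\Lambda=l$.

### 4.3 Optimality

**Theorem 4.5.** *Let $0<\rho\le1/(2l)$. There is a density on $[0,1]^2$, bounded by $2$, with uniform marginals and $\rho_1=\dots=\rho_{l-1}=\rho$, that has the following property. All discretizations with $m,m'\ge l$ bins satisfy*
$$\rho_{l-1}(\tilde X;W)\le C\sqrt{\psi_m}\,\rho,\qquad \rho_{l-1}(\tilde X;\tilde W)\le C\sqrt{\psi_m\psi_{m'}}\,\rho.$$
*The first bound also holds for a law in which $W$ has $l$ equally likely levels.*

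Combining Thms. 4.1 and 4.5 answers our question.

**Corollary 4.6.** *For $m\ge2l$ and $0<\rho\le1/(2l)$,*
$$c\,\psi_m\,\rho\ \le\ \inf_{\rho_{l-1}(X;W)=\rho}\ \ \sup_{m\times m\text{ tables}}\rho_{l-1}(\tilde X;\tilde W)\ \le\ C\,\psi_m\,\rho,$$
*where the infimum is over pairs of continuous variables.*

The table lists the worst-case order of the retained fraction as $l\to\infty$, for fixed $a$ and density ratio at most $2$.

| Size of $\rho$ | $l\times l$ table | $2l\times2l$ table |
|---|---|---|
| $l^{-a}$, $a>1$ | between $1/(l\log^3l)$ and $(\log l)/l$ | $(\log l)/l$ |
| $e^{-al}$, $a>0$ | between $1/l^3$ and $1/l$ | $1/l$ |

Retaining a constant fraction can require exponentially many bins in $l$.

### 4.4 Hypothesis test

The constructions also preserve the signal used by the test. Fix $\tilde W$ with $l$ levels and an event $\tilde y$. Define
$$\Delta^2(X)=\min_h\mathbb E\Big(P(\tilde y|X)-\sum_jh_jP(\tilde w_j|X)\Big)^2,$$
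and define $\Delta^2(\tilde X)$ in the same way.

**Corollary 4.7.** *Suppose the Gram matrix of $P(\tilde y|X),P(\tilde w_1|X),\dots,P(\tilde w_l|X)$ has least eigenvalue $\sigma^2>0$, and $X$ is continuous. There is $\tilde X$ with $l+1$ bins such that $P(\tilde W|\tilde X)$ has full row rank and*
$$\Delta^2(\tilde X)\ge\frac{c\,\Delta^2(X)}{l\log^3(2/\sigma)}.$$

For these fixed bins, provided $0<P(\tilde y|\tilde x_i)<1$, the statistic of Liu et al. (2024) divided by the sample size converges in probability to a weighted squared residual. The weights are at least $4$, so the limit is at least $4\Delta^2(\tilde X)$. One surplus bin therefore keeps an explicit share of the signal.

## 5 Conclusions and Discussions

Rank-preserving discretization has a quantitative form that holds for every joint law. With $m\ge2l$ bins and $\rho\le1/(2l)$, the worst-case retained fraction has order exactly $\psi_m$.

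**Limitations and future work.** Our bins depend on the population law. We do not analyze their estimation or the level of a test that uses them. We also leave open the exact order when $m/l\to1$. Removing $\kappa_l$ from Thm. 4.1 would imply the submatrix bound conjectured by Goreinov et al. (1997), up to a logarithm (Appx. E).

# Appendix

## A Notations and tools

**Soft bins.** A family of $k$ *soft bins* consists of measurable functions $\phi_1,\dots,\phi_k\ge0$ of $X$ with $\sum_j\phi_j\le1$. With the convention $0/0=0$, put
$$\|h\|_\phi^2=\sum_j\frac{(\mathbb Eh\phi_j)^2}{\mathbb E\phi_j}.$$
This defines a seminorm, and $\|h\|_\phi\le\|h\|$ by Cauchy–Schwarz. For a vector function $\xi$, put
$$z(\phi_j)=\frac{\mathbb E[\xi\phi_j]}{\sqrt{\mathbb E\phi_j}},\qquad A(\phi)=\sum_jz(\phi_j)z(\phi_j)^\top .$$
Then $\|\langle v,\xi\rangle\|_\phi^2=v^\top A(\phi)v$. Multiplying a soft bin by $w\ge0$ multiplies its term in $A(\phi)$ by $w$.

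**Layers.** Call $\xi:\Omega\to\mathbb R^d$ *isotropic* if $\mathbb E[\xi\xi^\top;\Omega]=I$. Suppose also that $P(\Omega)\sup|\xi|^2\le4^{K-1}$ for an integer $K\ge1$. Cutting at the radii $r_k=2^{k-1}P(\Omega)^{-1/2}$ divides $\Omega$ into sets $S_1,\dots,S_K$ with
$$|\xi|\le r_k\text{ on }S_k,\qquad \sum_kr_k^2P(S_k)\le1+4d\le5d.\tag{1}$$
We then say that $\xi$ has $K$ layers.

We use four standard facts.

**(F1) Purification** (Dvoretzky et al., 1951). On an atomless space, let $\phi_1,\dots,\phi_m\ge0$ sum to one. Given finitely many integrable functions, there is a partition whose $j$-th set gives each function the same integral as $\phi_j$ does.

Apply this to $k$ soft bins and their complement, including the constant among the functions. It yields $\tilde X$ with $k+1$ bins such that $\|\mathbb E[h|\tilde X]\|\ge\|h\|_\phi$ on any prescribed finite-dimensional space of functions $h$.

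**(F2) Subset selection** (Avron and Boutsidis, 2013, applied after whitening). Let $z_1,\dots,z_N$ span $\mathbb R^d$, and let $d<k\le N$. Some set $J$ of at most $k$ indices satisfies
$$\sum_{i\in J}z_iz_i^\top\succeq\Big(\frac{\sqrt k-\sqrt d}{\sqrt k+\sqrt N}\Big)^2\sum_{i\le N}z_iz_i^\top.$$
For $k=d$, a basis of maximal volume expresses every $z_i$ with coefficients in $[-1,1]$, which gives the factor $1/(dN)$. In both cases the factor is at least $(k-d+1)^2/(64kN)$.

**(F3)** With $d=l-1$, there is a $d$-dimensional space $G$ such that $s_k(\mathcal T|_G)\ge\rho_k(X;W)/2$ for all $k\le d$. Take the leading eigenvectors of $\mathcal T^*\mathcal T$ above its essential spectrum. If there are fewer than $d$, complete them from the spectral subspace of $[\rho^2/4,\rho^2]$.

**(F4)** If $m\ge2$, $x\ge\log2$ and $0<y\le C(x+\log m)$, then $\log(1+m/y)\ge c\log(1+m/x)$. For $x\ge\log m$ this follows from concavity. Otherwise $\log(1+m/y)\ge c\log m$, while $\log(1+m/x)\le C\log m$.

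## B Discretization for arbitrary laws

### B.1 Removing bins from the unused mass

**Lemma B.1.** *Let $\xi:\Omega\to\mathbb R^d$ be isotropic with $K$ layers, and let $M\ge14d$ be an integer. There are $2M$ soft bins supported on $\Omega$ such that*
$$A(\phi)\succeq c\min\{1,d^{-1}\log(1+M/K)\}\,I.$$

*Proof.* **Part I. A random candidate.** Let $0\le\omega\le1$ be supported on $\Omega$, with $\mathbb E[\omega\xi\xi^\top]\succeq I/2$. It represents the unused mass.

Set $q=K/(2K+M)\le1/2$, and let $t\ge0$ be the upper $q$-quantile of a standard normal variable $Z$. Put $\lambda=\mathbb E[Z|Z>t]$. Standard tail estimates give $\lambda\ge t$ and $\lambda^2\ge c\log(1/q)$.

On $S_k$, extend $\xi/r_k$ by one coordinate to a unit vector $\theta\in\mathbb R^{d+1}$. For a standard Gaussian vector $g\in\mathbb R^{d+1}$, define
$$\phi_{k,g}=\omega\,1_{S_k}\,1\{\langle g,\theta\rangle>t\}.$$
Let $v\in\mathbb R^d\subset\mathbb R^{d+1}$ be a unit vector. Gaussian integration gives, pointwise,
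$$\begin{aligned}
\mathbb E_g\big[\langle v,g\rangle\phi_{k,g}\big]&=q\lambda\,\omega1_{S_k}\langle v,\xi\rangle/r_k,\\
\mathbb E_g\big[\langle v,g\rangle^2\phi_{k,g}\big]&=q\,\omega1_{S_k}\big(1+t\lambda\langle v,\xi\rangle^2/r_k^2\big).
\end{aligned}$$
Write $p_{k,g}=\mathbb E\phi_{k,g}$, where the expectation is over $X$, and $z_{k,g}=z(\phi_{k,g})$. Using (1),
$$\sum_k\mathbb E_g\big[\langle v,z_{k,g}\rangle\,r_k\sqrt{p_{k,g}}\,\langle v,g\rangle\big]\ge\frac{q\lambda}2,\qquad
\sum_k\mathbb E_g\big[r_k^2p_{k,g}\langle v,g\rangle^2\big]\le q(5d+\lambda^2).$$
By Cauchy–Schwarz,
$$\sum_k\mathbb E_g\langle v,z_{k,g}\rangle^2\ge\frac{q\lambda^2}{4(5d+\lambda^2)}.$$
Now draw $k$ uniformly from $\{1,\dots,K\}$, and let $\Gamma=\mathbb E[\phi_{k,g}\xi\xi^\top]$ be the mass matrix of the candidate. Since $q/K=1/(2K+M)$,
$$\mathbb E_{k,g}[zz^\top]\succeq\frac{144\alpha}M I,\qquad \mathbb E_{k,g}\Gamma\preceq\frac1MI,\tag{2}$$
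where $\alpha=c\min\{1,d^{-1}\log(1+M/K)\}$ and $c$ is small enough.

**Part II. Controlling the mass spent.** We claim that soft bins $\phi_1,\dots,\phi_M$ can be chosen successively so that, for any $N_j\succeq0$ specified after step $j$,
$$z_{j+1}^\top N_jz_{j+1}\ge\frac{16\alpha}M\operatorname{tr}N_j,\qquad z_{j+1}=z(\phi_{j+1}).\tag{3}$$
Let $V_j=\sum_{i\le j}\mathbb E[\phi_i\xi\xi^\top]$ and $u_j=\frac14+\frac j{4M}\le\frac12$. We maintain
$$V_j\prec u_jI,\qquad\operatorname{tr}(u_jI-V_j)^{-1}\le4d.\tag{4}$$
This holds for $j=0$. Given (4), Part I applies with $\omega=1_\Omega-\sum_{i\le j}\phi_i$.

Put $D=(u_{j+1}I-V_j)^{-1}$. The resolvent identity gives $\operatorname{tr}D\le4d-\operatorname{tr}D^2/(4M)$. If $\operatorname{tr}(D\Gamma)<1$, then $D^{-1}-\Gamma\succ0$ and
$$\operatorname{tr}(D^{-1}-\Gamma)^{-1}\le\operatorname{tr}D+\frac{\operatorname{tr}(D^2\Gamma)}{1-\operatorname{tr}(D\Gamma)}.$$
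Indeed, $(I-H)^{-1}\preceq I+H/(1-\operatorname{tr}H)$ for $H=D^{1/2}\Gamma D^{1/2}$. Hence adding a bin preserves (4) whenever
$$b(\Gamma):=4M\frac{\operatorname{tr}(D^2\Gamma)}{\operatorname{tr}D^2}+\operatorname{tr}(D\Gamma)<1.$$
By (2), $\mathbb E_{k,g}[1+b(\Gamma)]\le9$. Therefore some candidate satisfies
$$z^\top N_jz\ge(1+b(\Gamma))\frac{16\alpha}M\operatorname{tr}N_j.$$
Divide this candidate by $1+b(\Gamma)$ and call it $\phi_{j+1}$. Then $\phi_{j+1}\le\omega$, and both (3) and (4) hold.

**Part III. Collecting information.** We start from a separate family $\phi^0$ of $M$ soft bins on $\Omega$. Choose it so that $A_0=A(\phi^0)$ attains at least half the supremum of $\det(A(\phi)+\alpha I)$ over all such families. Put $A_j=A_0+\sum_{i\le j}z_iz_i^\top$. Halving the bins of both families gives $2M$ soft bins with matrix $A_M/2$.

However the $N_j$ are chosen, we have
$$\det(A_M+\alpha I)\le2\cdot8^d\det(A_0+\alpha I).\tag{5}$$
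To see this, keep a uniformly random $M$ of the $2M$ halved bins. By Cauchy–Binet, $\det(A_M/2+\alpha I)$ is a sum of nonnegative terms, each involving at most $d$ bins. Each term survives with probability at least $((M-d)/(2M))^d\ge4^{-d}$. So the supremum is at least $4^{-d}\det(A_M/2+\alpha I)\ge8^{-d}\det(A_M+\alpha I)$, which proves (5).

Define $\ell_j<\lambda_{\min}(A_j)$ by
$$\operatorname{tr}B_j=d/\alpha,\qquad B_j=(A_j-\ell_jI)^{-1},$$
and use $N_j=B_j^2$ in Part II. Then $-\alpha\le\ell_0\le\ell_1\le\cdots$. It suffices to prove $\ell_M\ge\alpha$.

Write $x_j=z_{j+1}^\top B_jz_{j+1}$, $\delta_j=\ell_{j+1}-\ell_j$ and $B'=(A_{j+1}-\ell_jI)^{-1}\preceq B_j$. The resolvent identity, the Sherman–Morrison formula and (3) give
$$\delta_j\operatorname{tr}(B'B_{j+1})=\operatorname{tr}B_j-\operatorname{tr}B'\ge\frac{16\alpha\operatorname{tr}B_j^2}{M(1+x_j)}.$$
If $\delta_j\le\alpha/(2d)$, then $B_{j+1}\preceq2B'$, so the left side is at most $2\delta_j\operatorname{tr}B_j^2$. Since $\alpha/(2d)\ge4\alpha/M$, in either case
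$$x_j\le1\quad\Longrightarrow\quad\delta_j\ge4\alpha/M.\tag{6}$$

It remains to count the steps with $x_j>1$. The matrix determinant lemma and the inequality $\log\det(I+H)\le\operatorname{tr}H$ give
$$\log(1+x_j)\le\log\det(A_{j+1}-\ell_{j+1}I)-\log\det(A_j-\ell_jI)+\delta_jd/\alpha.$$
Likewise, $\log\det(A_0+\alpha I)-\log\det(A_0-\ell_0I)\le(\ell_0+\alpha)d/\alpha$. Suppose $\ell_M<\alpha$. Summing, and using $\ell_M\ge-\alpha$ and (5), we obtain
$$\sum_j\log(1+x_j)\le\log\frac{\det(A_M+\alpha I)}{\det(A_0+\alpha I)}+\frac{(\ell_M+\alpha)d}\alp\le(3d+1)\log2+2d.$$
So at most $7d\le M/2$ steps have $x_j>1$. By (6), $\ell_M\ge\ell_0+2\alpha\ge\alpha$, a contradiction. ∎

### B.2 Functions living on different scales

**Lemma B.2.** *Let $f=(f_1,\dots,f_n)$ satisfy $\|f_i\|_1\|f_i\|_\infty\le\Lambda$. Let $E\subset\mathbb R^n$ have dimension $d\ge n/2$, with $\|\langle v,f\rangle\|\ge\sigma|v|$ on $E$. Assume $0<\sigma\le1\le\Lambda$, and put $L=\log(2d\Lambda/\sigma)$. For every $k\ge d$, there are $k$ soft bins such that, for all $v\in E$,*
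$$\|\langle v,f\rangle\|_\phi^2\ge c\Big(\frac{k-d+1}k\Big)^2\min\Big\{1,\frac1d\log\Big(1+\frac kL\Big)\Big\}\|\langle v,f\rangle\|^2.$$

*Proof.* **Part I. Approximation by disjoint pieces.** Let $R=e^{C_1L}$, with $C_1$ to be chosen. Ignore zero coordinates, and put $a_i=\|f_i\|_\infty$. Give coordinate $i$ the integer label $b$ for which $R^b\le a_i<R^{b+1}$. We modify $f$ three times.

First, set $f_i$ to zero where $|f_i|\le a_i/R$. The squared $L^2$ error is at most $\Lambda/R$ per coordinate. By Markov's inequality, the remaining support has probability at most $\Lambda R/a_i^2$. Let $\Omega_b$ be the set where the largest label of a nonzero coordinate is $b$. These sets are disjoint, and
$$P\Big(\bigcup_{b'\ge b}\Omega_{b'}\Big)\le n\Lambda R^{1-2b}.$$

Second, on $\Omega_b$ keep only the coordinates labelled $b$ or $b-1$. A coordinate labelled $b$ is changed only on $\bigcup_{b'\ge b+2}\Omega_{b'}$. Its squared error is at most $R^{2b+2}\cdot n\Lambda R^{-2b-3}=n\Lambda/R$. Each coordinate now appears on at most two of the sets $\Omega_b$.

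Third, on each $\Omega_b$, project the current vector onto the eigenspaces of $\mathbb E[ff^\top;\Omega_b]$ with eigenvalue at least $1/R$. The total squared error is at most $2n/R$.

Call the result $\hat f$. Then
$$(\mathbb E|f-\hat f|^2)^{1/2}\le\epsilon:=4n\sqrt{\Lambda/R}.$$
On $\Omega_b$, whitening expresses $\hat f$ as a linear image of an isotropic vector $\xi_b\in\mathbb R^{d_b}$, with $\sum_bd_b\le2n\le4d$. Moreover $|\xi_b|^2\le nR^{2b+3}$, so $P(\Omega_b)\sup|\xi_b|^2\le n^2\Lambda R^4$. Thus every $\xi_b$ has $K$ layers, for a common $K\le C\log R$.

**Part II. Allocating bins.** Suppose $k\ge112d$, and put $a=\lfloor k/(8d)\rfloor\ge14$. Apply Lem. B.1 with $M=ad_b$ on each $\Omega_b$ having $d_b>0$. This uses at most $k$ soft bins.

The function $x\mapsto x^{-1}\log(1+ax/K)$ is decreasing, and $d_b\le4d$. Summing over $b$ therefore gives
$$\|\langle v,\hat f\rangle\|_\phi^2\ge\gamma\|\langle v,\hat f\rangle\|^2,\qquad\gamma=c\min\{1,d^{-1}\log(1+k/K)\}\ge\frac c{d+K}.$$
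For a sufficiently large absolute $C_1$, we have $\epsilon\le\sigma\sqrt\gamma/4$. Hence, for $v\in E$,
$$\|\langle v,f\rangle\|_\phi\ge\sqrt\gamma\,\|\langle v,f\rangle\|-2\epsilon|v|\ge\tfrac12\sqrt\gamma\,\|\langle v,f\rangle\|.$$
Since $K\le CL$, this proves the claim for $k\ge112d$.

If $d\le k<112d$, first construct $112d$ bins. Then apply (F2) to their vectors $\mathbb E[f\phi_j]/\sqrt{\mathbb E\phi_j}$, projected onto $E$. ∎

### B.3 Localizing the singular functions

The singular functions of $\mathcal T$ need not satisfy the hypothesis of Lem. B.2. We replace them by functions that do. Write $d=l-1$ and $\rho_k=\rho_k(X;W)$.

**Lemma B.3.** *If $W$ is continuous, there is a linear contraction $\iota$ from $\mathbb R^{2d}$ to the mean-zero functions of $W$ such that, with $f_i=\mathcal T\iota e_i$,*
$$\|f_i\|_1\|f_i\|_\infty\le(2d/\rho)^C,\qquad s_k(\mathcal T\iota)\ge\rho_k/30\quad(k\le d).$$

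*Proof.* Let $\eta=(\eta_1,\dots,\eta_d)$ be an orthonormal basis of the space $G$ in (F3). Partition the space of $W$ into sets $F_1,F_2,\dots$ with $P(F_t)=2^{-t}$, in nondecreasing order of $|\eta|$. Put $b_t=\operatorname{ess\,sup}_{F_t}|\eta|$. Then
$$2^{-t}b_t^2\le2\,\mathbb E[|\eta|^2;F_{t+1}],\qquad\text{so}\qquad\sum_t2^{-t}b_t^2\le2d.$$
Omit indices with $b_t=0$. Let $H_t$ be $\mathbb R^d$ with the norm
$$\|v\|_t^2=\mathbb E[\langle v,\eta\rangle^2;F_t]+2^{-t}b_t^2|v|^2/d,$$
and let $H=\bigoplus_tH_t$.

Let $\iota_0$ map $(v_t)\in H$ to $\sum_t\langle v_t,\eta\rangle1_{F_t}$ minus its mean. This is a contraction. The constant sequence $(v,v,\dots)$ has squared norm at most $3|v|^2$ and maps to $\langle v,\eta\rangle$. Hence $S=\mathcal T\iota_0$ satisfies $s_k(S)\ge\rho_k/4$ for $k\le d$.

Conditional expectation contracts both $L^1$ and $L^\infty$. For a unit vector $v\in H_t$, this gives
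$$\|Sv\|_1\le2\cdot2^{-t/2},\qquad\|Sv\|_\infty\le2\sqrt d\,2^{t/2}.\tag{7}$$
Consequently, the $(s,t)$ block of $S^*S$ has norm at most $4\sqrt d\,2^{-|s-t|/2}$.

Arrange the indices into consecutive groups of length $J$. Indices in different groups of the same parity differ by more than $J$. By the Schur test, some $J\le C\log(2d/\rho)$ ensures that
$$\Big|\,\|Sv\|^2-\sum_{\text{groups }b}\|Sv^{(b)}\|^2\Big|\le\delta^2\|v\|^2,\qquad\delta=\rho/100,\tag{8}$$
whenever $v$ is supported on groups of one parity. Here $v^{(b)}$ is the component of $v$ in group $b$.

In each group, take an orthonormal basis of right singular vectors of the restriction of $S$. Together these form a basis of $H$. By (7), each basis vector $e$ satisfies
$$\|Se\|_1\|Se\|_\infty\le4\sqrt d\,J\,2^{J/2}\le(2d/\rho)^C.$$
Choose $2d$ basis vectors successively, each with $\|Se\|$ at least half the supremum over those not yet chosen. Let $\Pi$ project onto their span, and let $\beta$ be the supremum of $\|Se\|$ over the rest.

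Splitting by parity and using (8) gives $\|S(I-\Pi)\|\le2(\beta+\delta)$. Also, at least $d$ chosen vectors have the same parity, and each has $\|Se\|\ge\beta/2$. For $k\le d$, these two facts give respectively
$$s_k(S\Pi)\ge\rho_k/4-2\beta-2\delta,\qquad s_k(S\Pi)\ge\beta/2-\delta.$$
Adding four times the second inequality to the first yields $5s_k(S\Pi)\ge\rho_k/4-6\delta\ge\rho_k/6$. Take $\iota$ to be the restriction of $\iota_0$ to the chosen span. ∎

### B.4 Proof of Thm. 4.1

For (i), append an independent uniform variable to $W$ if necessary. This makes $W$ continuous and changes no canonical correlation with $X$ or $\tilde X$.

Take $f$ from Lem. B.3. Let $E$ be spanned by the top $d$ right singular vectors of $\mathcal T\iota$. Apply Lem. B.2 with $\sigma=\rho/30$ and $m-1$ soft bins. Since $L\le C(\log(2/\rho)+\log m)$, (F4) and (F1) give $\tilde X$ with $m$ bins such that
$$\|\mathbb E[\mathcal T\iota v\,|\,\tilde X]\|\ge c\sqrt{\kappa_m\psi_m}\,\|\mathcal T\iota v\|\qquad(v\in E).$$
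Because $\iota$ is a contraction and $s_k(\mathcal T\iota|_E)\ge\rho_k/30$, part (i) follows.

For (ii), first apply (i) to discretize $W$, and put $\rho'=\rho_d(X;\tilde W)$. We have $\kappa_{m'}\ge l^{-2}$ and $\psi_{m'}\ge1/(l+\log(2/\rho))$. Therefore $\log(2/\rho')\le C(\log(2/\rho)+\log l)$. Apply (i) to $(X,\tilde W)$ and use (F4) again. ∎

## C Discretization with exactly $l$ bins

**Lemma C.1.** *If $\xi\in\mathbb R^d$ is isotropic with $K$ layers, there are $d$ soft bins with*
$$A(\phi)\succeq\frac c{dK^2\log(2dK)}\,I.$$

*Proof.* Discard layers of probability zero. Put $\pi_k=P(S_k)$ and $t=1+2\sqrt{\log(80d^3K^2)}$. Define
$$a_k=\frac{\mathbb E[\xi;S_k]}{\sqrt{\pi_k}},\qquad D_k=\frac{\mathbb E[\xi\xi^\top;S_k]}{t\,r_k\sqrt{\pi_k}},\qquad\text{so that}\qquad\sum_kt\,r_k\sqrt{\pi_k}\,D_k=I.\tag{9}$$

**Part I. A well-conditioned target.** Call a $d\times d$ matrix $B=[B_1,\dots,B_K]$ *admissible* if its blocks have the form
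$$B_k=a_kw_k^\top+D_kV_k,\qquad|w_k|\le1,\quad\|V_k\|\le1.$$
Here block $k$ has $d_k\ge0$ columns, and $\sum_kd_k=d$. Right multiplication by a contraction preserves the form of a block.

Choose an admissible $B$ maximizing $|\det B|$, over all choices of the $d_k$. By (9), the columns of the $D_k$ span $\mathbb R^d$, so the maximum is positive. The determinant is affine in each $w_k$. We may therefore take $|w_k|=1$ whenever $d_k>0$.

Fix $k,k'$ and unit vectors $v\in\mathbb R^d$, $u\in\mathbb R^{d_{k'}}$. Rotate block $k'$ so that $B_{k'}u$ is a column, delete that column, and append $D_kv$ to block $k$. By Cramer's rule, this multiplies $|\det B|$ by $|\langle u,(B^{-1}D_kv)_{k'}\rangle|$.

The enlarged coefficient matrix $[V,v]$ of block $k$ satisfies $[V,v][V,v]^\top\preceq I+vv^\top$. It has at most one singular value above $1$, and that value is at most $\sqrt2$. Shrinking the corresponding right singular direction by $1/\sqrt2$ restores admissibility and divides the determinant by $\sqrt2$. Maximality thus gives
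$$|\langle u,(B^{-1}D_kv)_{k'}\rangle|\le\sqrt2.$$
Hence $\|B^{-1}D_k\|\le\sqrt{2K}$. By (9), (1) and Cauchy–Schwarz,
$$\|B^{-1}\|\le t\sqrt{2K}\sum_kr_k\sqrt{\pi_k}\le tK\sqrt{10d}.\tag{10}$$

**Part II. Realizing the target.** We flatten coordinates by a random rotation, a device also used in quantization by Suresh et al. (2017). For each $k$ with $d_k>0$, draw $O_k$ uniformly among orthogonal matrices satisfying $O_kw_k=\mathbf1/\sqrt{d_k}$. On $S_k$, put $y=O_kV_k^\top\xi/r_k$, so that $|y|\le1$. Call a point *bad* if $\sqrt{d_k}\max_j|y_j|>t$. For $j\le d_k$, define
$$\phi_{kj}=\frac{1_{S_k}}{2d_k}\Big(1+\frac{\sqrt{d_k}\,y_j}t\,1\{\text{not bad}\}\Big).$$
Each function takes values in $[0,1/d_k]$, so together they are $d$ soft bins.

At a fixed point, the component of $y$ along $\mathbf1$ contributes at most $1$ to $\sqrt{d_k}|y_j|$. The remaining component is uniform on a sphere of radius at most one in $\mathbf1^\perp$. The spherical tail bound shows that the point is bad with probability at most $2d\,e^{-(t-1)^2/4}$. We can therefore fix the rotations so that
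$$\mathbb E[|\xi|^2;\text{bad}]\le2d^2e^{-(t-1)^2/4}=\frac1{40dK^2}.$$
Let $Z$ have columns $\sqrt{d_k/\pi_k}\,\mathbb E[\xi\phi_{kj}]$. Since $\mathbb E\phi_{kj}\le\pi_k/d_k$, we have $A(\phi)\succeq ZZ^\top$. Block $k$ of $Z$ equals
$$\tfrac12B_kO_k^\top-\frac1{2t\sqrt{\pi_k}}\,\mathbb E[\xi y^\top;S_k\cap\text{bad}].$$
By Cauchy–Schwarz, the error blocks have total Frobenius norm at most
$$\frac1{2t}\,\mathbb E[|\xi|^2;\text{bad}]^{1/2}\le\frac1{4tK\sqrt{10d}}.$$
Together with (10), this gives $s_d(Z)\ge1/(4tK\sqrt{10d})$. ∎

**Proof of Thm. 4.4.** Take $G$ from (F3), and let $\xi$ be an orthonormal basis of $\mathcal TG$. The density bound gives $|\mathcal Tg|^2\le\Lambda\|g\|^2$ almost surely. Hence $|\xi|\le2\sqrt\Lambda/\rho$, and $d=\mathbb E|\xi|^2\le4\Lambda/\rho^2$.

Thus both $K$ and $\log(2dK)$ are at most $C\log(2\Lambda/\rho)$. Lem. C.1 and (F1) prove the one-sided statement with $d+1=l$ bins.

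For the two-sided statement, apply it twice. The first discretization preserves the density bound and increases $\log(2\Lambda/\rho)$ by at most a constant factor. ∎

**Proof of Cor. 4.7.** Let $V$ be the span of the $l+1$ functions. Their squares sum to at most $2$, so $\|h\|_\infty\le\sqrt2\,\|h\|/\sigma$ on $V$.

The space $V$ contains the constants. An orthonormal basis $\xi$ of its $l$-dimensional mean-zero part satisfies $|\xi|\le\sqrt2/\sigma$, and hence $l\le2/\sigma^2$. Apply Lem. C.1 and (F1). Conditional expectation preserves constants and means, so
$$\|\mathbb E[h|\tilde X]\|^2\ge\frac c{l\log^3(2/\sigma)}\|h\|^2\qquad(h\in V).$$
Taking combinations of the $P(\tilde w_j|X)$ proves full row rank. Taking residuals proves the bound on $\Delta^2(\tilde X)$. ∎

## D Proof of Thm. 4.5: Optimality

The example combines the multiscale obstruction from the binary case with the sub-Gaussian obstruction used by Barnes et al. (2020).

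Put $d=l-1$ and $N=\lfloor\log_2(1/(d\rho))\rfloor\ge1$. On $[0,1]$, define a variable $J$ with $P(J=k)=2^{-k}$ for $1\le k\le N$, and $J=0$ otherwise. Let $\varepsilon$ be independent of $J$ and uniform on $\{\pm1\}^d$. Set
$$\xi=N^{-1/2}\,2^{J/2}\,\varepsilon\,1\{J\ge1\}.$$
Then $\mathbb E\xi=0$, $\mathbb E\xi\xi^\top=I$ and $|\xi|^2\le1/\rho$. Therefore
$$p(x,w)=1+\rho\langle\xi(x),\xi(w)\rangle\tag{11}$$
is a density bounded by $2$, with uniform marginals and exactly $d$ nonzero canonical correlations, all equal to $\rho$.

**Part I. One bin.** Let $F$ have probability $\pi>0$. Put $u_k=P(F|J=k)$ and $u=\max_{1\le k\le N}u_k$. If $u=0$, the bin contributes nothing, so assume $u>0$.

For a unit vector $v$, we have $\mathbb Ee^{s\langle v,\varepsilon\rangle}\le e^{s^2/2}$. Jensen's inequality conditional on $F$, optimized in $s$, gives
$$|\mathbb E[\varepsilon1_F|J=k]|\le u_k\sqrt{2\log(1/u_k)}.$$
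The function $\chi(s)=s\sqrt{\log(e/s)}$ is increasing and submultiplicative on $[0,1]$. Also $u_k\le u\min\{1,x_k\}$, where $x_k=2^k\pi/u$. Hence
$$|\mathbb E\xi1_F|\le\sqrt{\frac2N}\sum_k2^{-k/2}\chi(u_k)\le\sqrt{\frac{2\pi}{Nu}}\,\chi(u)\sum_kx_k^{-1/2}\chi(\min\{1,x_k\}).$$
The $x_k$ form a geometric sequence. The summand is $\sqrt{x\log(e/x)}$ for $x\le1$ and $x^{-1/2}$ for $x>1$, so the last sum is bounded by an absolute constant. Thus
$$\frac{|\mathbb E\xi1_F|^2}{P(F)}\le\frac CN\,u\log(e/u).\tag{12}$$

**Part II. All bins.** Over a partition into $m$ bins, the numbers $u$ sum to at most $\min\{m,N\}$. Put $\bar u=\min\{1,N/m\}$. The function $u\log(e/u)$ is increasing and concave, so (12) gives
$$\tau(\tilde X):=\mathbb E\big|\mathbb E[\xi|\tilde X]\big|^2\le\frac{Cm}N\,\bar u\log(e/\bar u)\le C\log(1+m/N).$$
We also have $\tau(\tilde X)\le d$ and $\log(2/\rho)\le C(N+\log m)$. By (F4), $\tau(\tilde X)\le Cd\,\psi_m$.

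Finally, (11) implies
$$\sum_{k\le d}\rho_k(\tilde X;W)^2=\rho^2\tau(\tilde X),\qquad\sum_{k\le d}\rho_k(\tilde X;\tilde W)\le\rho\sqrt{\tau(\tilde X)\tau(\tilde W)}.$$
The second inequality bounds the nuclear norm of a product by the Frobenius norms of its factors. Dividing by $d$ proves both bounds.

For the discrete version, replace $\xi(w)$ in (11) by an orthonormal basis $\eta(w)$ of the mean-zero functions on $l$ equally likely points. Since $|\eta|^2=d\le1/\rho$, this is still a density, and the first identity is unchanged. ∎

**Remark.** Smoothness and completeness do not remove the obstruction. Replace $\xi$ in (11) by a Fejér mean, and mix in a small multiple of a wrapped Gaussian kernel. The density becomes smooth and positive, and $\mathcal T$ becomes positive definite, hence injective. The change in $\mathcal T$ is arbitrarily small in norm, and so is the change in every canonical correlation of every table.

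## E The remaining gap for square tables

Let $u_1,\dots,u_N\in\mathbb R^d$ satisfy $\sum_iu_iu_i^\top=I$, with $N\ge2$. Goreinov et al. (1997) conjectured that some $d$ of these vectors form a matrix with least singular value at least $N^{-1/2}$. We show that Thm. 4.1(i) at $m=l=d+1$, without the factor $\kappa_l$, would give $c/\sqrt{N\log N}$.

Take $R=C_2N^4$. Let $\xi=\pm R^iu_i$ with probability $R^{-2i}/2$ for each sign and each $i$, and let $\xi=0$ otherwise. Use the density (11) with $\rho=R^{-2N}$. Then $\psi_l\ge c/(N\log R)$. The assumed bound gives $d+1$ bins whose vectors $z(1_F)$ form a matrix $Z$ with $s_d(Z)\ge c/\sqrt{N\log R}$.

For a bin $F$, we can write $z(1_F)=\sum_ic_iu_i$ with
$$|c_i|\le\min\{x_i,1/x_i\},\qquad x_i=R^i\sqrt{P(F)}.$$
At most one $x_i$ lies in $(R^{-1/2},R^{1/2}]$. So, up to an error $4R^{-1/2}$, each column of $Z$ is a single $u_i$ times a coefficient in $[-1,1]$. For the largest bin every $x_i$ exceeds $R^{1/2}$, so its column is within that error of zero.

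The other $d$ columns therefore select vectors $u_i$ whose matrix has least singular value at least $s_d(Z)-4\sqrt{(N+1)/R}$. For large $C_2$, this is at least $c/\sqrt{N\log N}$. ∎
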